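# A Kraft Inequality for Parameter Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—The efficiency of an estimator at a parameter point is the ratio of the Cramér–Rao bound to its mean-square error there. It can exceed one on a fixed fraction of the parameter space at all large sample sizes. We show that its average is nevertheless limited. For every locally asymptotically normal family with $k$ parameters and every estimator, the $p$th power of the efficiency averages to at most $1+o(1)$ outside a vanishing set whenever $0<p\le k/2-1$. If $k$ exceeds an absolute constant, this holds up to $p=k/2$. Neither the constant $1$ nor the exponent $k/2$ can be improved, and for $k=1$ the average efficiency is unbounded. We also determine the largest measure of the set on which the efficiency can reach a level $t$, both as $t\to\infty$, where it is governed by the optimal sphere-packing density, and as $k\to\infty$.**

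***Index Terms*—Parameter estimation, Cramér–Rao bound, superefficiency, universal coding, sphere packing.**

## I. Introduction

The Cramér–Rao bound does not hold at every point for every estimator. Let $e_n(\theta)$ denote the ratio of this bound to the mean-square error (MSE) of a given estimator based on $n$ observations. If the estimator is arbitrary, three kinds of statements about $e_n$ remain available.

The first kind concerns the *average error*. The Van Trees inequality [1], [2] implies that the average of $1/e_n$ under a smooth prior is asymptotically at least one. Its recent refinements [3], [4] bound the same average, and the local minimax theorem [5] bounds a supremum. These results leave room for an estimator that is extremely accurate on 99 percent of the parameter space and poor on the rest.

The second kind concerns *a fixed point and varying sample size*. By Le Cam's theorem [6], [7], $\liminf_n e_n(\theta)\le1$ for almost every $\theta$. Barron and Hengartner [8] derived results of this type from data compression. The sample sizes at which the bound takes effect depend on $\theta$, so nothing follows for a given $n$.

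The third kind concerns *a given sample size and most points*. Reversing an argument of Rissanen [9], Merhav [10, Corollary 1] proved that for a $k$-dimensional parameter, every estimator and every $B>0$,

$$\mathrm{Vol}\{\theta:E_\theta\|\hat\theta_n-\theta\|^2<B^2\Lambda_n^{-2/k}\}\le J_kB^k. \tag{1}$$

Here $J_k$ depends only on $k$, and $\Lambda_n=\sum_{x^n}\sup_\theta p_\theta(x^n)$ is the normalizing sum of the maximum-likelihood universal code. He proposed to judge an estimator by the volumes of all these level sets, and left open the leading constants and the true tradeoff between level and volume. The entropy method (see [11], [12]) supplies a better constant for each level separately: the fraction of points with $e_n\ge t$ is asymptotically at most $t^{-k/2}$. Integrating this over $t$ bounds the average of $e_n^p$ only by $k/(k-2p)$, and gives nothing at $p=k/2$.

We show that all the levels share one budget. When $k$ is large enough, every estimator obeys

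$$\int e_n(\theta)^{k/2}\,w(\theta)\,d\theta\le1+o(1) \tag{2}$$

outside a vanishing set, for any continuous prior density $w$. The quantity $(k/2)\ln e_n(\theta)$ measures how many more nats of $\theta$ the estimator resolves than an efficient estimator does, so (2) has the form of Kraft's inequality. With the exponent lowered by one, the inequality holds for all $k\ge3$. In particular, for $k\ge4$ the Cramér–Rao bound holds for the *harmonic* mean of the normalized MSE, which a few bad points cannot inflate. We also find the tradeoff between level and volume in two asymptotic regimes.

Several of our tools are borrowed. Superharmonicity of the Newton kernel is familiar from Stein's work [13], where it is used to construct good estimators; here it limits them. Averaging over local shifts goes back to Bahadur [14] and Le Cam (see [7]). Two-point bounds are classical [15], and their logarithmic consequences for superefficient estimators appear in [16]. One construction combines shrinkage toward many centers [17] with random coding in Euclidean space [18].

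## II. Results

Let $\Theta\subseteq\mathbb R^k$ be open, and let $p_\theta(x^n)$ be a probability mass function or density, jointly measurable in $(\theta,x^n)$. We use two conditions.

**(C1)** There is a continuous positive definite matrix $I(\theta)$ such that, under each $p_\theta$ and for each $h\in\mathbb R^k$,
$$\ln\frac{p_{\theta+h/\sqrt n}(x^n)}{p_\theta(x^n)}=h^TS_n-\tfrac12h^TI(\theta)h+o_P(1),$$
where $S_n=S_n(\theta)$ converges in law to $N(0,I(\theta))$.

**(C2)** There are estimators $T_n$ such that, under each $p_\theta$, $\sqrt n(T_n-\theta)$ converges in law to $N(0,I(\theta)^{-1})$ and its squared norm is uniformly integrable.

Condition (C2) is needed only for achievability. An estimator $\hat\theta_n$ is any measurable function of $x^n$ with values in $\mathbb R^k$. Its error in the Fisher metric and its *efficiency* are

$$D_n(\theta)=E_\theta\big[(\hat\theta_n-\theta)^TI(\theta)(\hat\theta_n-\theta)\big],\qquad e_n(\theta)=\frac{k}{nD_n(\theta)}.$$

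Fix a continuous probability density $w$ on $\Theta$, and write $w(A)=\int_Aw$. We say that *the essential average of $F(e_n)$ is at most $C$* if, for every sequence of estimators, there are exception sets $A_n$ with $w(A_n)\to0$ and

$$\limsup_{n\to\infty}\int_{\Theta\setminus A_n}F(e_n(\theta))\,w(\theta)\,d\theta\le C .$$

*Theorem 1:* Assume (C1).

a) If $k\ge3$ and $0<p\le k/2-1$, the essential average of $e_n^p$ is at most $1$. If $k=2$, that of $\ln e_n$ is at most $0$.

b) There is an absolute constant $k_0$ such that, for $k\ge k_0$, the essential average of $e_n^{k/2}$ is at most $1$.

c) For every $k\ge2$, the essential average of $e_n^{k/2}$ is at most a finite constant depending only on $k$.

d) If (C2) also holds, the essential average of $e_n^p$ has no finite bound when $p>k/2$, or when $k=1$ and $p=1/2$.

All proofs are deferred to the Appendix.

The constant $1$ is attained by $T_n$. At $p=k/2$ an exception set is unavoidable, since a constant estimator can make the integral diverge. For $p<k/2$, and for the logarithm, none is needed if $w$ has compact support in $\Theta$ and $\Lambda_n=O(n^{k/2})$ on that support. Indeed, (1) then gives $w\{e_n>t\}\le Ct^{-k/2}$ for all large $n$, so $e_n^p$ is uniformly integrable.

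Part b) gives the link between coding and estimation its exact constant. Suppose that $\sqrt{\det I}$ is integrable and that Rissanen's formula [19], $\Lambda_n\sim(n/2\pi)^{k/2}\int\sqrt{\det I}$, holds for the family. With Jeffreys' prior as $w$, we obtain for $k\ge k_0$

$$\int_{\Theta\setminus A_n}\left(\frac{k}{2\pi D_n(\theta)}\right)^{k/2}\sqrt{\det I(\theta)}\,d\theta\le(1+o(1))\,\Lambda_n . \tag{3}$$

The left side counts the cells that the estimator resolves, when its resolution varies from point to point. No way of distributing the accuracy resolves more cells than an efficient estimator does.

We have not computed $k_0$, and the proof would give a large value. We do not know whether the constant in part c) equals $1$ for $2\le k<k_0$.

We turn to individual levels. Let

$$V(t)=\sup\ \limsup_{n\to\infty}\,w\{\theta:e_n(\theta)\ge t\},$$

where the supremum is over sequences of estimators. Let $\Delta_k$ be the largest density of a packing of equal balls in $\mathbb R^k$.

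*Theorem 2:* Under (C1) and (C2), for every $k\ge1$, as $t\to\infty$,

$$V(t)=(1+o(1))\,\Delta_k\left(\frac{k}{2t\ln t}\right)^{k/2}. \tag{4}$$

*Theorem 3:* For every $t>1$ there are $c,C>0$ such that, under (C1) and (C2), for all large $k$,

$$t^{-k/2}e^{-C\sqrt{k\ln k}}\le V(t)\le t^{-k/2}e^{-c\sqrt{k\ln k}} . \tag{5}$$

Both statements are uniform over the family and the prior. The lower bounds remain true with $\liminf$ in the definition of $V$.

By Theorem 2, $V(t)>0$ for every $t$. Hence no fixed fraction of the Cramér–Rao bound holds pointwise outside a vanishing set. The theorem also shows that, for small $B$, (1) misses the true order by a factor $(\ln(1/B))^{k/2}$, and that finding the exact constant is equivalent to the sphere-packing problem. Theorem 3 shows that any single level can use up the budget in (2), apart from a factor subexponential in $k$.

## III. Examples

Consider memoryless sources with $k+1$ letters and positive letter probabilities $\theta_i$. Conditions (C1) and (C2) hold, $\Lambda_n=O(n^{k/2})$, and $D_n(\theta)=E_\theta\sum_i(\hat\theta_i-\theta_i)^2/\theta_i$. For five or more letters, every estimator and every compactly supported $w$ therefore satisfy

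$$\limsup_{n\to\infty}\int\frac{k}{nD_n(\theta)}\,w(\theta)\,d\theta\le1 ,$$

with no exception set.

A single parameter behaves differently. For the mean of a unit-variance Gaussian source, round the sample mean to a grid of spacing $2b/\sqrt n$. By (A.6) below, the average efficiency is eventually of order at least $b^2$ when $b$ is large.

Finally, consider the Bernoulli example of [10], which concerns the length of the set where the MSE is at most $2B^2/(\pi n)$. The upper bound obtained there is $6\sqrt3B$, while the relative frequency achieves about $4B^2/\pi$. It was suggested in [10] that the gap is mainly due to the bound. In fact, the largest length achievable as $n\to\infty$ is

$$(1+o(1))\,B\sqrt{\frac{\pi}{2\ln(1/B)}},\qquad B\to0, \tag{6}$$

so the gap is mainly due to the estimator.

To verify (6), note that the required efficiency is $t(\theta)=\pi\theta(1-\theta)/(2B^2)$. Discard the points within $B^{3/2}$ of the endpoints, and cut the rest into intervals on which $t(\theta)$ is nearly constant. Theorem 2 applies to each interval, with $\Delta_1=1$, and the construction in Lemma 1 lets the intervals be treated separately. The length is therefore asymptotic to the integral of $(2t(\theta)\ln t(\theta))^{-1/2}$ over the remaining points. Now (6) follows by dominated convergence.

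## Appendix

Let $Z$ be a standard Gaussian vector in $\mathbb R^k$, with density $\phi$, and let $Q$ be the scalar Gaussian tail function. A *pattern* is a bounded measurable map $g:\mathbb R^k\to\mathbb R^k$ that is periodic with respect to some lattice. It defines the estimator $\delta(y)=y+g(y)$ of $\theta$ from $Y=\theta+Z$. The normalized risk

$$r(\theta)=k^{-1}E\|\delta(\theta+Z)-\theta\|^2$$

is continuous, periodic and positive. We write $\langle\cdot\rangle$ for the mean over a period, and $|A|=\langle1_A\rangle$ for periodic sets $A$.

### A. Reduction to Patterns

*Lemma 1:* a) Assume (C1). Let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing and uniformly continuous, and put $\ell(\infty)=\sup\ell$. Then every sequence of estimators satisfies
$$\liminf_n\int\ell(1/e_n)\,w\,d\theta\ge\inf_g\langle\ell(r)\rangle .$$

b) Assume also (C2). For every pattern and every $\eta>0$, there are estimators such that, for all $t>0$,
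$$\liminf_n w\{e_n\ge t/(1+\eta)\}\ge(1-\eta)\,|\{r\le1/t\}| .$$

*Proof:* a) Extend the integrand by zero outside $\Theta$. Its integral is unchanged if $\theta$ is shifted by $h/\sqrt n$ and $h$ is averaged over $[0,L)^k$. By Fatou's lemma and the continuity of $w$, it suffices to show for each fixed $\theta$ that

$$\liminf_{L\to\infty}\liminf_{n\to\infty}L^{-k}\int_{[0,L)^k}\ell\big(1/e_n(\theta+h/\sqrt n)\big)\,dh\ge\inf_g\langle\ell(r)\rangle. \tag{A.1}$$

Put $W=I(\theta)^{1/2}$ and pass to a subsequence attaining the inner lower limit. Along a further subsequence, $(\sqrt nW(\hat\theta_n-\theta),W^{-1}S_n)$ converges in law under $p_\theta$ to a pair $(U,Y)$, with $U$ in the one-point compactification of $\mathbb R^k$.

By Le Cam's third lemma [20, Theorem 6.6], under $p_{\theta+h/\sqrt n}$ the limit law is multiplied by $\exp(u^TY-\|u\|^2/2)$, where $u=Wh$. Thus $Y$ has the law of $u+Z$, and the law of $U$ given $Y$ does not depend on $u$. By lower semicontinuity,
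$$\liminf_n 1/e_n(\theta+h/\sqrt n)\ge k^{-1}E_u\|U-u\|^2\ge r_0(u),$$
where $r_0$ is the normalized risk of $\delta_0(Y)=E(U|Y)$. (If the middle term is infinite for all $u$, take $\delta_0(y)=y$.) So the inner lower limit in (A.1) is at least the mean of $\ell(r_0)$ over the cell $W[0,L)^k$.

For $y$ in this cell, let $\delta(y)$ be the projection of $\delta_0(y)$ on the ball of radius $M$ about $y$. Extend $g(y)=\delta(y)-y$ periodically. Then $r\le(1+M)^2$ everywhere. Let $u$ lie in the cell, at distance more than $M$ from its boundary. If $\|y-u\|\le M$, then $\|\delta(y)-u\|\le\|\delta_0(y)-u\|$; otherwise $\|\delta(y)-u\|\le2\|y-u\|$. Hence
$$r(u)\le r_0(u)+4E[\|Z\|^2;\|Z\|>M].$$
Letting $L\to\infty$ and then $M\to\infty$ proves (A.1).

b) Approximating $g$ in $L^2$ over a period approximates $r$ uniformly, and $\min r>0$. We may therefore assume that $g$ is continuous. Choose finitely many disjoint small open cubes $O_j\subset\Theta$ of total $w$-measure at least $1-\eta$, and matrices $W_j$ close to $I(\theta)^{1/2}$ on $O_j$. Set
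$$\hat\theta_n=T_n+n^{-1/2}W_j^{-1}g(\sqrt nW_jT_n)\quad\text{if }T_n\in O_j,$$
and $\hat\theta_n=T_n$ otherwise.

Fix $\theta\in O_j$ and put $\xi_n=\sqrt nW_j(T_n-\theta)$. The vector $\sqrt nW_j(\hat\theta_n-\theta)$ stays within a bounded distance of $\xi_n$, and equals $\xi_n+g(\sqrt nW_j\theta+\xi_n)$ with probability tending to one. If the cubes are small enough, (C2) and the uniform continuity of $g$ give
$$1/e_n(\theta)\le(1+\eta)\,r(\sqrt nW_j\theta)$$
for all large $n$. When $\theta$ has a density, $\sqrt nW_j\theta$ modulo the lattice tends to the uniform law on every measurable set. This proves b). Different patterns may clearly be used in different cubes. ∎

Taking $\ell(x)=M-\min(M,x^{-p})$ gives, for every $M$,
$$\limsup_n\int\min(M,e_n^p)\,w\,d\theta\le\sup_g\langle r^{-p}\rangle .$$
This remains true for a sequence $M_n\to\infty$ that grows slowly enough. If the right side is finite, the sets $A_n=\{e_n^p>M_n\}$ have vanishing measure. Conversely, integrate Lemma 1b) against $d(t^p)$ and use Fatou's lemma. We conclude that

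$$\text{the essential average of }e_n^p\text{ is at most }\sup_g\langle r^{-p}\rangle, \tag{A.2}$$

and that under (C2) it admits no smaller bound.

Likewise, put $\nu(\rho)=\sup_g|\{r\le\rho\}|$. Under (C1) and (C2), Lemma 1 with a piecewise linear $\ell$ gives

$$\nu(\rho)\le V(t)\le\nu(\rho')\qquad\text{whenever }\rho<1/t<\rho'. \tag{A.3}$$

### B. Very Small Risk

Write $R=kr$. For two points at distance $d$, we have $\|\delta-\theta\|^2+\|\delta-\theta'\|^2\ge d^2/2$. Integrating against $\min\{\phi(y-\theta),\phi(y-\theta')\}$ gives
$$R(\theta)+R(\theta')\ge d^2Q(d/2).$$
Suppose both risks are at most $e^{-L}$. Since $Q(1/2)>0.3$, either

$$d\le1\ \text{ and }\ d^2\le7\max\{R(\theta),R(\theta')\},\qquad\text{or}\qquad d\ge d_L:=2Q^{-1}(2e^{-L}). \tag{A.4}$$

Note that $d_L\sim\sqrt{8L}$. Fix $L_0$ with $d_{L_0}\ge3$. For $L\ge L_0$, the relation $d\le1$ is an equivalence relation on $\{R\le e^{-L}\}$. We call its classes *clusters*. They are compact, lie at least $d_L$ apart, and are permuted by the lattice.

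*Proof of Theorem 2:* Put $\eta=k\rho=e^{-L}$. By (A.3), it suffices to prove that $\nu(\rho)\sim\Delta_k(\eta/2L)^{k/2}$ as $\rho\to0$.

Fix a point $\theta_0$ in a cluster. Let $m$ be the mean of $\delta(\theta_0+Z)$ given $\|Z\|\le\eta^{-1/4}$. For $\theta$ in the cluster and $\|y-\theta_0\|\le\eta^{-1/4}$, (A.4) gives $\phi(y-\theta)\ge(1-o(1))\phi(y-\theta_0)$. By Jensen's inequality,
$$\eta\ge R(\theta)\ge(1-o(1))\|m-\theta\|^2 .$$
Each cluster thus lies in a ball of radius $(1+o(1))\sqrt\eta$. Balls of radius $d_L/2$, one about a point of each cluster, form a packing. Hence $\nu(\rho)\le(1+o(1))\Delta_k(2\sqrt\eta/d_L)^k$, which is the upper bound.

Periodic packings come arbitrarily close to the density $\Delta_k$ [21]. Take one with density at least $\Delta_k-\epsilon$, scaled to radius $b$. Let $\delta$ map each ball to its center, and let $\delta(y)=y$ elsewhere. If $\theta$ is within distance $1$ of a center $\theta_0$, then

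$$R(\theta)\le\|\theta-\theta_0\|^2+E[(\|Z\|+b)^2;\|Z\|\ge b-1]=\|\theta-\theta_0\|^2+e^{-(1+o(1))b^2/2}. \tag{A.5}$$

With $b^2=2(1+\epsilon)L$, this is at most $\eta$ on a ball of radius $(1-o(1))\sqrt\eta$ about each center. Letting $\epsilon\to0$ gives the lower bound. ∎

*Proof of Theorem 1d):* For $p>k/2$ we have $\sup_g\langle r^{-p}\rangle\ge\rho^{-p}\nu(\rho)\to\infty$. For $k=1$, tile the line by intervals of length $2b$. By (A.5), for large $b$,

$$\langle r^{-1/2}\rangle\ge\frac1b\int_0^1(s^2+e^{-b^2/3})^{-1/2}ds\ge\frac b6, \tag{A.6}$$

which is unbounded. ∎

*Lemma 2:* If $k\ge2$ and $L\ge\max(L_0,4k)$, then
$$\langle r^{-k/2}1\{R\le e^{-L}\}\rangle\le(2+kL)(7k/L)^{k/2}\,\big|\{\|g\|\ge\sqrt L/2-1\}\big| .$$

*Proof:* Choose, periodically, a minimizer $\theta_i$ of $R$ in each cluster, and write $R(\theta_i)=e^{-L_i}$. By (A.4), $R(\theta)\ge\max\{e^{-L_i},\|\theta-\theta_i\|^2/7\}$ on the cluster. The integral of $r^{-k/2}$ over the cluster is therefore at most $(7k)^{k/2}\kappa(1+kL_i/2)$, where $\kappa$ is the volume of the unit ball.

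The ball $\|y-\theta_i\|\le\sqrt{L_i}$ contains a cube of side $4$. On this ball, $\phi(y-\theta_i)\ge(2\pi)^{-k/2}e^{-L_i/2}$. So the part where $\|\delta(y)-\theta_i\|>1$ has volume at most $(2\pi)^{k/2}e^{-L_i/2}\le1$. It follows that the set
$$\{y:\ \sqrt{L_i}/2\le\|y-\theta_i\|\le\sqrt{L_i},\ \ \|\delta(y)-\theta_i\|\le1\}$$
has volume at least $\kappa L_i^{k/2}/2$.

These sets are disjoint, since the $\theta_i$ are at least $3$ apart, and $\|g\|\ge\sqrt L/2-1$ on each of them. The ratio of the cluster integral to the volume of its set is at most $(2+kL_i)(7k/L_i)^{k/2}$. This is nonincreasing in $L_i$, and $L_i\ge L$. ∎

*Proof of Theorem 1c):* Apply Lemma 2 with $L=\max(L_0,4k)$. On the remaining set, $r^{-k/2}\le(ke^L)^{k/2}$. Now use (A.2). ∎

### C. Newton and Poisson Kernels

Put $K(z)=\|z\|^2\phi(z)/k$, which is a probability density, and $x(z,a)=\|z-a\|^2/\|z\|^2$. Substituting $z=\theta-y$ in the risk gives

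$$r(\theta)=\int K(z)\,x(z,g(\theta-z))\,dz. \tag{A.7}$$

Let $\mathcal M_\varrho$ denote the mean over the sphere $\|z\|=\varrho$, with $a$ fixed. Newton's theorem on the potential of a spherical shell gives

$$\mathcal M_\varrho\,x^{1-k/2}\le1\quad(k\ge3),\qquad\mathcal M_\varrho\ln x\ge0\quad(k=2). \tag{A.8}$$

Since the Poisson kernel of a ball has mean one,

$$\mathcal M_\varrho\,x^{-k/2}=\frac{\varrho^2}{\varrho^2-\|a\|^2}\le1+\frac{2\|a\|^2}{\varrho^2}\qquad\text{if }\varrho^2\ge2\|a\|^2. \tag{A.9}$$

*Proof of Theorem 1a):* Let $k\ge3$. Apply Jensen's inequality to (A.7), average over $\theta$, and put $y=\theta-z$ for each $z$. Since $K$ is radial, (A.8) yields
$$\langle r^{1-k/2}\rangle\le\Big\langle\int K(z)\,x(z,g(y))^{1-k/2}dz\Big\rangle\le1 .$$
Smaller exponents follow by Hölder's inequality, and (A.2) applies.

For $k=2$, the same argument gives $\langle\ln r\rangle\ge0$. Lemma 1a) with $\ell(x)=\ln\max(Mx,1)$ then gives $\limsup_n\int\ln\min(e_n,M)\,w\,d\theta\le0$. Let $M_n\to\infty$ slowly and take $A_n=\{e_n>M_n\}$. Part c) shows that $w(A_n)\to0$. ∎

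### D. Intermediate Risk

*Lemma 3:* For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $k$, all patterns and all $0<\rho\le1-\epsilon$,
$$|\{r\le\rho\}|\le\rho^{k/2}e^{-c\sqrt{k\ln k}}\,\big|\{\|g\|^2\ge\sqrt k\}\big| .$$

*Proof:* Constants in this proof depend only on $\epsilon$. Let $A=\{r\le\rho\}$ and assume $|A|>0$. Working modulo the lattice, draw $\theta$ uniformly from $A$ and let $Y=\theta+Z$. Put $u=1_A*\phi$ and $v=\ln u$. Then $Y$ has density $u/|A|$ relative to the uniform law. Given $Y=y$, the noise has density $1_A(y-z)\phi(z)/u(y)$. Define
$$s(y)=k^{-1}E(\|Z+g(y)\|^2\mid Y=y),\qquad m(y)=k^{-1}E(\|Z\|^2\mid Y=y).$$
Then $Es\le\rho$, $Em=1$ and $\mathrm{Var}\,m\le2/k$. Differentiation gives $\nabla v=-E(Z\mid Y=y)$ and $\Delta u=k(m-1)u$. Since $ks$ is at least the conditional variance of $Z$, we have $\|\nabla v\|^2\ge k(m-s)$.

The divergence of the conditional law of $Z$ from the law of $\sqrt\rho Z-g(y)$ is nonnegative. That is,

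$$v\le\frac k2\Big(\ln\rho+\frac s\rho-m\Big). \tag{A.10}$$

(Taking expectations here gives the standard bound $|A|\le\rho^{k/2}$ mentioned in the Introduction.)

Let $G=\{s\le1-\epsilon/2,\ m\ge1-\epsilon/4\}$ and $\beta=\Pr\{Y\notin G\}$. The Markov and Chebyshev inequalities give $1-\beta\ge\epsilon/3$ for large $k$. On $G$,
$$\|\nabla v\|^2\ge\epsilon k/4,\qquad\|g\|\ge\sqrt{km}-\sqrt{ks}\ge\epsilon\sqrt k/8 .$$
In particular, $G\subseteq\{\|g\|^2\ge\sqrt k\}$ for large $k$. Outside $G$,
$$s/\rho-m\ge\epsilon/4-(m+1)1\{|m-1|>\epsilon/4\},$$
and the subtracted term has mean $O(1/k)$. Since $E(s/\rho-m)\le0$, (A.10) gives
$$E(v\mid Y\in G)\le(k/2)\ln\rho-\epsilon\beta k/8+C .$$

Put $v_0=\ln(|A|/|G|)$ and $F(\tau)=\Pr\{Y\in G,\ v\le v_0+\tau\}$. The formula for the density of $Y$ shows that $F(\tau)\le e^\tau$, so $E[(v_0-v)_+;Y\in G]\le1$. Therefore

$$\ln\frac{|A|}{|G|}\le\frac k2\ln\rho-\frac{\epsilon\beta k}8-E[(v-v_0)_+;Y\in G]+C. \tag{A.11}$$

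This proves the lemma if $\beta\ge k^{-1/4}$.

Suppose that $\beta<k^{-1/4}$. For $\tau<\tau'$, let $\chi(v)=\min\{\tau'-\tau,(v_0+\tau'-v)_+\}$. Integration by parts over a period gives
$$\langle u\|\nabla v\|^21\{\tau<v-v_0\le\tau'\}\rangle=\langle\chi(v)\Delta u\rangle ,$$
and hence
$$\frac{\epsilon k}4\,[F(\tau')-F(\tau)]\le(\tau'-\tau)\,E\big[\,\big|\|Z\|^2-k\big|;\ v\le v_0+\tau'\big].$$
The event on the right has probability at most $F(\tau')+\beta$. Also, $|\|Z\|^2-k|$ has second moment $2k$, and exceeds $C\sqrt{k\ln k}$ with probability at most $k^{-2}$. Thus
$$F(\tau')-F(\tau)\le C(\tau'-\tau)\sqrt{\frac{\ln k}k}\,\big[F(\tau')+k^{-1/4}\big].$$

So $F$ is continuous, and once it has reached $k^{-1/4}$, each doubling takes an interval of length at least $c\sqrt{k/\ln k}$. We have $F(-\ln k)\le1/k$, and at least $c\ln k$ doublings separate $k^{-1/4}$ from $1/2$. It follows that $F(c'\sqrt{k\ln k})\le1/2$ for some $c'>0$. As $F(\infty)=1-\beta\ge3/4$, the expectation in (A.11) is at least $c'\sqrt{k\ln k}/4$. ∎

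*Proof of Theorem 3:* The upper bound follows from Lemma 3 and (A.3), with $\rho'=1/t+1/k$.

For the lower bound, put $\rho=1/t-2/k$, $P=\rho/(1-\rho)$ and $b^2=k(1+P)+C_1\sqrt{k\ln k}$. Choose $C_1=C_1(t)$ so that $\Pr\{\|a+Z\|>b\}\le k^{-4}$ whenever $\|a\|^2\le kP$. Draw centers from a Poisson process on a cube of side $5b$, with $k^{-4}$ expected points per ball of radius $b$, and extend them periodically. If $\theta_0$ is the only center within distance $b$ of $y$, set $\delta(y)=\theta_0+\rho(y-\theta_0)$. Otherwise set $\delta(y)=y$.

Condition on a center at $\theta_0$, which leaves the other centers Poisson, and let $\|\theta-\theta_0\|^2\le kP$. The linear rule about $\theta_0$ has MSE at most $\rho^2k+(1-\rho)^2kP=k\rho$. The estimator differs from this rule with probability at most $2k^{-4}$, over the noise and the other centers. Its error never exceeds $\|Z\|+b$. By the Cauchy–Schwarz inequality, this event contributes $O(k^{-2})$ to $r(\theta)$ on average.

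So with probability at least $1/2$, we have $r(\theta)\le\rho+1/k$ and no other center lies within $b$ of $\theta$. The latter condition prevents double counting. The expected value of $|\{r\le\rho+1/k\}|$ is therefore at least
$$\tfrac12k^{-4}(kP/b^2)^{k/2}\ge t^{-k/2}e^{-C\sqrt{k\ln k}} .$$
Some realization does as well, and (A.3) completes the proof. ∎

### E. The Critical Exponent

At $p=k/2$, Jensen's inequality leaves the excess $2\|a\|^2/\varrho^2$ in (A.9). The next lemma recovers it by showing that Jensen's inequality cannot be nearly tight at a point and at its random neighbors together.

*Lemma 4:* Put $\omega=\min(1,\|g\|^2/\sqrt k)$. There are absolute constants $\epsilon,c>0$ such that, for all large $k$ and all patterns,
$$\langle r^{-k/2}1\{r\ge1-\epsilon\}\rangle\le1-c\langle\omega\rangle .$$

*Proof:* Let $\epsilon\le10^{-5}$, to be fixed at the end. Let $\psi(x)=x^{-k/4}$ for $x\ge1-\epsilon$, and continue $\psi$ along its tangent for $0\le x<1-\epsilon$. Then $\psi$ is convex, and

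$$\psi(x)\le x^{-k/4},\qquad\psi(x)\le(1+k/4)(1-\epsilon)^{-k/4}. \tag{A.12}$$

It suffices to bound $\langle f^2\rangle$, where $f=\psi(r)$.

Call $a\in\mathbb R^k$ *small* if $\|a\|^2\le20\epsilon k$. Define $\Psi_a(z)=x(z,a)^{-k/4}$ if $a$ is small and $\|z\|^2\ge k/2$, and $\Psi_a(z)=\psi(x(z,a))$ otherwise. Write $f_y(z)=f(y+z)$, and let $(\cdot,\cdot)_K$ and $\|\cdot\|_K$ refer to $L^2(K)$.

*Step 1: Retaining the deficit.* By (A.7) and convexity, $f(\theta)\le\int K(z)\Psi_{g(\theta-z)}(z)\,dz$. Multiplying by $f(\theta)$ and averaging gives $\langle f^2\rangle\le\langle(f_y,\Psi_{g(y)})_K\rangle$. Also $\langle\|f_y\|_K^2\rangle=\langle f^2\rangle$. Consequently,

$$\langle f^2\rangle\le\big\langle\|\Psi_{g(y)}\|_K^2-D(y)\big\rangle,\qquad D(y):=\|f_y-\Psi_{g(y)}\|_K^2 . \tag{A.13}$$

*Step 2: The norm of $\Psi_a$.* We claim that for large $k$,

$$\|\Psi_a\|_K^2\le1+2\|a\|^2/k\ \text{ if $a$ is small},\qquad\|\Psi_a\|_K^2\le1/2\ \text{ otherwise}. \tag{A.14}$$

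Use the first bound in (A.12) for $x\ge1/2$ and the second for $x<1/2$. This gives $\psi(x)^2\le2x^{1-k/2}$ for large $k$, so $\mathcal M_\varrho\psi^2\le2$ by (A.8).

For small $a$, it follows that $\mathcal M_\varrho\Psi_a^2\le1+2\|a\|^2/\varrho^2$ on every sphere. Indeed, (A.9) covers $\varrho^2\ge2\|a\|^2$, and on the other spheres $\Psi_a=\psi$. Since $\int K(z)\|z\|^{-2}dz=1/k$, the first claim follows.

If $a$ is not small, the spheres with $\varrho^2>2k$ contribute $o(1)$. On the others, $\alpha=\|a\|/\varrho$ satisfies $\alpha^2\ge10\epsilon$. The cosine $\tau$ of the angle between $z$ and $a$ has density at most $\sqrt k(1-\tau^2)^{(k-3)/2}$, and $x=1-\tau^2+(\tau-\alpha)^2$. At least one of $\tau^2$ and $(\tau-\alpha)^2$ is $2.5\epsilon$ or more. In either case,
$$(1-\tau^2)^{(k-3)/2}x^{-k/4}=(1-\tau^2)^{(k-6)/4}\Big(\frac{1-\tau^2}x\Big)^{k/4}\le(1+2.5\epsilon)^{-(k-6)/4}.$$
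Bound $\psi^2$ by the product of the two bounds in (A.12). Since $(1-\epsilon)(1+2.5\epsilon)>1$, we get $\mathcal M_\varrho\psi^2=o(1)$ uniformly. This proves (A.14).

*Step 3: Comparing neighboring points.* Put $\sigma^2=k^{-1/2}$. Let $H$ be the density of $\sqrt{1-\sigma^2}Z$ multiplied by the indicator of $k\le\|z\|^2\le2k$. Its mass $\mu$ tends to $Q(1/\sqrt2)$, so $1/5\le\mu\le1$ for large $k$. The inequality $\ln y\le y-1$ shows that $H\le\phi$, and hence $H\le K$.

Let $S=\sigma Z$, and let $E'$ denote expectation over $S$ with the indicator of $\|S\|\le\sqrt k/10$ inserted. Since Gaussian variances add,
$$E'H(z-S)\le\phi(z)1\{\|z\|\ge0.9\sqrt k\}\le2K(z).$$
For small $a$ and $\|s\|\le\sqrt k/10$, define the nonnegative functions $b$ and $b_a$ by
$$b(y)^2=\int H(z)f(y+z)^2dz,\qquad b_a(s)^2=\int H(z-s)\Psi_a(z)^2dz .$$
If $a=g(y)$ is small, the triangle inequality in $L^2(H(\cdot-s))$ gives

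$$(b(y)-b_a(0))^2\le D(y),\qquad E'(b(y+S)-b_a(S))^2\le2D(y). \tag{A.15}$$

Let $N(b)=\min\{1,(b-\sqrt\mu)^2\}$, so that $N(b)\le2N(b')+2(b-b')^2$. We claim that for small $a$ and large $k$,

$$N(b_a(0))\le\|a\|^2/k,\qquad E'N(b_a(S))\ge c_0\min(1,\|a\|^2/\sqrt k), \tag{A.16}$$

where $c_0>0$ is absolute and does not depend on $\epsilon$. The first inequality holds because $H$ is radial, so that $\mu\le b_a(0)^2\le\mu(1+2\|a\|^2/k)$ by (A.9).

For the second, let $a\ne0$ point along the first axis. On the support of $H(\cdot-s)$ we have $0.9\sqrt k\le\|z\|\le1.6\sqrt k$, while $\|a\|\le0.1\sqrt k$. On that support, $|\ln\Psi_a^2|\le6\sqrt\epsilon\,k$ and
$$\frac{\partial}{\partial z_1}\ln\Psi_a^2=k\|a\|\,\frac{\|z\|^2-2z_1^2+z_1\|a\|}{\|z\|^2\,\|z-a\|^2}.$$
This derivative is at least $\|a\|/7$ where $|z_1|\le\|z\|/2$, and at least $-2\|a\|$ elsewhere.

Where $|z_1|>\|z\|/2$, we have $|z_1-s_1|\ge0.35\sqrt k$, so this region has $H(\cdot-s)$-mass at most $2e^{-0.06k}$. Its share of the integral $b_a(s)^2$ is thus at most $10e^{(12\sqrt\epsilon-0.06)k}$, which tends to zero. Differentiating $b_a(s)^2=\int H(z)\Psi_a(z+s)^2dz$ now gives
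$$\frac{\partial}{\partial s_1}\ln b_a(s)^2\ge\|a\|/8\qquad\text{for }\|s\|\le\sqrt k/10 .$$

Hence, on each line parallel to $a$, the points of this ball with $|\ln(b_a(s)^2/\mu)|\le\sigma\|a\|/16$ form an interval of length at most $\sigma$. The coordinate $S_1$ falls in such an interval with probability less than $0.4$. Also, $\Pr\{\|S\|>\sqrt k/10\}\to0$. So with probability at least $1/2$, $S$ lies in the ball and
$$|b_a(S)-\sqrt\mu|\ge\sqrt\mu\,(1-e^{-\sigma\|a\|/32}).$$
This proves (A.16).

*Step 4: Averaging.* Let $\Sigma$ be the set where $g(y)$ is small. Put $\Omega=\langle\omega1_\Sigma\rangle$ and $\bar D=\langle D1_\Sigma\rangle$. For large $k$, we have $\|g\|^2/k\le20\epsilon\omega$ on $\Sigma$. By (A.15) and (A.16), for $y\in\Sigma$,
$$c_0\omega(y)\le2E'N(b(y+S))+4D(y),\qquad N(b(y))\le2D(y)+40\epsilon\omega(y).$$
Translation invariance gives $\langle E'N(b(y+S))\rangle\le\langle N(b)\rangle$, and $N\le1$ outside $\Sigma$. Therefore
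$$c_0\Omega\le8\bar D+80\epsilon\Omega+2|\Sigma^c| .$$
Combining this with (A.13) and (A.14),
$$\langle f^2\rangle\le1+40\epsilon\Omega-\tfrac12|\Sigma^c|-\bar D\le1-(c_0/8-50\epsilon)\,\Omega-\tfrac14|\Sigma^c| .$$
The choice $\epsilon=\min(10^{-5},c_0/800)$ proves the lemma. ∎

*Proof of Theorem 1b):* Take $\epsilon$ and $c$ from Lemma 4, and put $\gamma=|\{\|g\|^2\ge\sqrt k\}|$. Split $\langle r^{-k/2}\rangle$ according to the value of $r$.

The range $r\ge1-\epsilon$ contributes at most $1-c\gamma$, by Lemma 4.

The range $e^{-k^2}/k<r<1-\epsilon$ is covered by at most $2k^3$ intervals $(\rho e^{-1/k},\rho]$ with $\rho\le1-\epsilon$. By Lemma 3, each contributes at most $e^{1/2-c'\sqrt{k\ln k}}\gamma$, for an absolute $c'>0$.

The range $r\le e^{-k^2}/k$ contributes at most $(2+k^3)(7/k)^{k/2}\gamma$, by Lemma 2 with $L=k^2$.

Thus $\langle r^{-k/2}\rangle\le1-(c-o(1))\gamma$ as $k\to\infty$, uniformly over patterns. This is at most $1$ for $k\ge k_0$, and (A.2) completes the proof. ∎
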